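# Sharp Convergence Rates for the LP Hierarchy of Logit-Based Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing prices from finite ladders under the finite-mixture logit (FML) model is NP-hard, and near-optimality is usually certified through relaxations. Zhu, He and Tawarmalani (2026) introduced a hierarchy of linear programs (LPs) whose level $\tau$ coordinates the prices of $\tau$ products at a time across customer segments. They proved that, with $n$ products, level $n$ is exact. That level is as large as the list of all price vectors, and their theorem does not bound the error of the lower levels. We determine this error. (i) Level $\tau$ overestimates the optimal profit by a factor of at most $n/\tau$, and $n/\tau$ is exactly the worst-case factor for every $\tau\le (n+3)/2$. (ii) With $m$ segments, the worst-case relative gap is $\Theta(\min\{m-1,(n-\tau)/\tau\})$ for all $\tau\le n-2$. At level $n-1$ the worst-case gap is exponentially small but positive. (iii) If each segment's no-purchase probability varies by a factor of at most $\kappa$ over the price grid, the relative gap is $O(m\kappa/\tau)$ once $\tau\ge 200m\kappa$, for any number of products and price levels. For fixed $m\ge2$, this rate is optimal in both $\kappa$ and $\tau$.

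**Keywords:** discrete pricing, finite-mixture logit, linear programming hierarchy, integrality gap, fractional programming

## 1 Introduction

A firm that posts one price list to a heterogeneous market must compromise between customer segments. The FML model describes this setting by giving each segment its own multinomial logit demand, and such mixtures approximate general random utility models (McFadden and Train 2000). When prices come from finite ladders, each segment alone can be priced by a small LP. The difficulty lies in requiring all segments to face the same prices.

Zhu et al. (2026) impose this requirement gradually. At level $\tau$ of their hierarchy, the segments must agree on the joint distribution of the prices of every $\tau$ products. Let $R^*_\tau$ be the resulting bound and $R^*$ the optimal profit. Their Theorem 4 states that
$$R_2^*\ge R_3^*\ge\cdots\ge R_n^*=R^*. \tag{1}$$
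The last level has a variable for every price vector, whereas each fixed level has polynomial size. The usefulness of the hierarchy therefore depends on how quickly the sequence (1) decreases. We answer this question with matching upper and lower bounds.

### 1.1 Literature Review

One line of work gives approximation schemes when the number of segments is fixed. Van de Geer and den Boer (2022) and Pham and Mai (2026) do so for continuous prices with segment-independent price sensitivities. Mittal and Schulz (2013) treat combinatorial sums of a fixed number of ratios. With many segments, the related assortment problem is hard to approximate (Aouad et al. 2018, Désir et al. 2022). Feldman and Topaloglu (2015) and Kunnumkal (2015) develop tractable upper bounds for that problem, and El Housni and Topaloglu (2023) bound the value of personalized assortments. Widely separated price scales, which we use in our lower bounds, are a standard device in this literature.

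A second line of work builds hierarchies for sums of ratios. Bugarin et al. (2016) assign one measure to each denominator and link the measures by moment equations. Guo et al. (2024) derive the dual of that semidefinite hierarchy and a convergence bound that deteriorates with the dimension. Our dual certificates are the LP analogue of theirs. He et al. (2025) combine a projective transformation with the technique of Sherali and Adams (1990) to obtain a finitely convergent hierarchy for binary variables. Zhu et al. (2026) adapt it to price ladders and reduce its size. These last two papers are the closest to ours. We know of no earlier bound on the error of their hierarchies as a function of the level.

Our proofs also draw on the analysis of other hierarchies. Karlin et al. (2011) show that the Sherali–Adams gap for knapsack persists for linearly many levels, although knapsack has an approximation scheme. Theorem 2 exhibits similar behavior. The symmetric argument behind Theorem 1 is related to proof complexity bounds for the ordering principle, where Potechin (2020) also averages over random orderings and studies polynomials in the rank of an element. We further use symmetrization (Minsky and Papert 1969) and the Ramsey reduction to order-invariant functions (Moran et al. 1985). Theorem 3 uses rounding by conditioning (Fernandez de la Vega and Kenyon-Mathieu 2007, Barak et al. 2011) and the quadratic transform of Shen and Yu (2018).

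### 1.2 Contributions

For $n$ products, $m$ segments and level $\tau$, we obtain the following results.

1. We strengthen (1) to $R_\tau^*\le (n/\tau)R^*$, which gives exactness at $\tau=n$. The factor $n/\tau$ cannot be reduced for any $\tau\le(n+3)/2$, even when the products are identical and the segments differ only in size and price sensitivity (Theorem 1).
2. We determine the worst-case relative gap up to an absolute constant, jointly in $n$, $m$ and $\tau\le n-2$. We also show that level $n-1$ is almost exact, although level $n$ is needed for exactness (Theorem 2).
3. We give two conditions under which relative error $\varepsilon$ is reached at a level proportional to $1/\varepsilon$ and independent of the numbers of products and prices. Under one of them, the level is also independent of the number of segments. Under the other, we prove a matching lower bound for fixed $m$ (Theorem 3).

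## 2 The Pricing Problem and Its Hierarchy

Let $N=[n]$ be the set of products and $M=[m]$ the set of segments. Product $i$ has cost $\chi_i$ and admissible prices $0<p_{i1}<\cdots<p_{id_i}$. We identify a price vector with its vector of ladder positions $x\in\Omega:=\prod_i[d_i]$. Segment $c$ has share $\omega_c$, intercepts $a_{ci}$ and price sensitivities $b_{ci}>0$. Define
$$v_i^c(k)=\exp(a_{ci}-b_{ci}p_{ik}),\qquad g_i^c(k)=\omega_c(p_{ik}-\chi_i)v_i^c(k),$$
$$D^c(x)=1+\sum_{i\in N} v_i^c(x_i),\qquad G^c(x)=\sum_{i\in N} g_i^c(x_i).$$
The pricing problem is
$$R^*=\max_{x\in\Omega}\Pi(x),\qquad \Pi(x):=\sum_{c\in M}\frac{G^c(x)}{D^c(x)}.$$
As in (1), there are no side constraints. We assume that $p_{i1}\ge\chi_i$ for all $i$ and that $R^*>0$. Remark 1 treats arbitrary margins.

Let $\mathcal F_t$ be the linear span of the functions on $\Omega$ that depend on at most $t$ coordinates. Let $\mathcal C_t$ be the cone generated by the nonnegative functions that depend on at most $t$ coordinates. This cone is polyhedral, since it is generated by the *atoms* $\mathbf 1[x_S=\sigma]$ with $|S|=\min\{t,n\}$. We use three elementary facts throughout:

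- A nonnegative function in $\mathcal F_1$ belongs to $\mathcal C_1$.
- The product of a function in $\mathcal C_t$ and a function in $\mathcal C_{t'}$ belongs to $\mathcal C_{t+t'}$.
- Membership in $\mathcal F_t$ or $\mathcal C_t$ is preserved when each coordinate is restricted to a subset or replaced by a function of one new variable.

For $1\le\tau\le n$, level $\tau$ optimizes over linear functionals $Z$ on $\mathcal F_\tau$ and $W^c$ on $\mathcal F_{\tau+1}$:
$$
\begin{aligned}
R_\tau^*:=\max\quad&\sum_{c\in M}W^c(G^c)\\
\text{s.t.}\quad&W^c(f)\ge0&&\text{for } f\in\mathcal C_{\tau+1},\ c\in M,\\
&W^c(fD^c)=Z(f)&&\text{for } f\in\mathcal F_\tau,\ c\in M,\\
&Z(1)=1.
\end{aligned}\tag{2}
$$

This is the LP of Zhu et al. (2026, Theorem 4), written without a choice of basis. Their variables $Z_\alpha$ and $W^c_\alpha$ are the values of $Z$ and $W^c$ on monomials in the unary indicators $\mathbf 1[x_i>k]$. Their flows on partial paths of length at most $\tau+1$ are the values of $W^c$ on indicators of partial assignments, and flow conservation expresses linearity. They start at $\tau=2$, and we also allow $\tau=1$.

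Every $x\in\Omega$ gives a feasible solution $Z(f)=f(x)$, $W^c(f)=f(x)/D^c(x)$. Hence $R^*_\tau\ge R^*$. Since $D^c\in\mathcal C_1$, every feasible $Z$ is nonnegative on $\mathcal C_\tau$. It therefore defines a *local distribution* of $x_S$ for each $|S|\le\tau$, and these distributions agree on overlaps.

We write $\operatorname{gap}_m(n,\tau)$ for the supremum of $(R^*_\tau-R^*)/R^*$ over instances with $n$ products and $m$ segments. We set $\operatorname{gap}(n,\tau)=\sup_m\operatorname{gap}_m(n,\tau)$.

## 3 Convergence of the Hierarchy

Section 3.1 determines the worst-case ratio. Section 3.2 studies the role of the number of segments and the behavior of the highest levels. Section 3.3 gives rates that do not depend on the number of products. The proofs are in the appendix.

### 3.1 The exact worst-case ratio

**Theorem 1.** *Let $1\le\tau\le n$. Every instance satisfies*
$$R^*\le R_\tau^*\le\frac n\tau R^*. \tag{3}$$
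*Moreover,*
$$\operatorname{gap}(n,\tau)\ \ge\ \binom{n-1}{\tau}\Big/\max_{1\le j\le\tau,\ j\text{ odd}}\binom{n-1}{\tau-j}. \tag{4}$$
*In particular, if $\tau\le(n+3)/2$, the supremum of $R_\tau^*/R^*$ over instances with $n$ products equals $n/\tau$.*

The upper bound corresponds to a rounding rule. Select $\tau$ products at random, draw their prices from the local distribution, and give every other product its highest price. The expected profit is at least $(\tau/n)R^*_\tau$. Restricting attention to a block of variables is a familiar approximation device (Halldórsson 2000). Here it is compared with the LP value.

**Remark 1.** For arbitrary margins, let $\ell=\max_i(\chi_i-p_{i1})^+$. The same proof gives
$$R^*_\tau-R^*\le\frac{n-\tau}{\tau}(R^*+\ell).$$
Thus the equality in (1) is recovered for every instance.

The lower bound uses the following market.

**Example 1 (Staircase market).** There are $n$ identical products with zero cost and prices $L,L^2,\dots,L^m$, where $L>1$. Fix $H>1$. Segment $k\in[m]$ has share proportional to $L^{-k}$, intercept $2\ln H$ and price sensitivity $L^{-k}\ln H$. Its attraction value at position $l$ is $H^{2-L^{l-k}}$.

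Let $n_k(x)$ and $n_{<k}(x)$ count the products at position $k$ and below position $k$. We drop the constant that normalizes the shares, since it does not affect $R^*_\tau/R^*$. As $L\to\infty$, the data converge to
$$G^k=Hn_k,\qquad D^k=1+Hn_k+H^2n_{<k}. \tag{5}$$
The segment $k=\min_i x_i$ contributes at most $1$. Segments with a smaller index contribute nothing, and a segment $k$ with a larger index contributes at most $n_k/H$. Hence the optimal value for (5) is at most $1+n/H$. ∎

In this market, essentially only a cheapest product earns profit. In a uniformly random ordering, a given product is the cheapest with probability $1/n$, but it is the cheapest among $\tau$ specified products with probability $1/\tau$. The proof shows that level $\tau$ cannot certify a value below the second probability when $\tau\le(n+3)/2$. Lemmas 1 and 2 extract a dual certificate. Lemma 4 makes the certificate depend only on the order of the prices. Lemma 3 then reduces the bound to an inequality for a polynomial in the rank of one product.

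### 3.2 Few segments and high levels

The proof of (4) lets $m$ grow without bound. The next result shows that about $n/\tau$ segments already produce a gap of the same order.

**Theorem 2.**

*(a) For $m\ge2$ and $1\le\tau\le n-2$,*
$$\frac1{160}\min\Big\{m-1,\frac{n-\tau}\tau\Big\}\le\operatorname{gap}_m(n,\tau)\le\min\Big\{m-1,\frac{n-\tau}\tau\Big\}.$$

*(b) For $m\ge2$ and $n>2\tau+2$,*
$$\operatorname{gap}_m(n,\tau)\ge\Big(\frac1{m-1}+\frac{\tau+1}{n-2\tau-2}\Big)^{-1}.$$

*(c) For $n\ge2$, we have $2^{2-n}\le\operatorname{gap}(n,n-1)\le n2^{2-n}$.*

Pricing each segment separately yields at most $mR^*$. By part (b), the worst-case ratio tends to this same factor $m$ when $m$ is fixed and $\tau=o(n)$. By part (a), two segments suffice to keep the gap bounded away from zero at level $\lfloor\alpha n\rfloor$, for every fixed $\alpha\in(0,1)$. Parts (a) and (c) together show that the gap falls from order $1/n$ at level $n-2$ to an exponentially small value at level $n-1$.

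### 3.3 Rates independent of the number of products

Example 1 relies on very large changes in attraction. We measure such changes in two ways. First, let
$$\kappa=\max_{c\in M}\frac{\max_xD^c(x)}{\min_xD^c(x)}.$$
This is the largest factor by which prices can change a segment's no-purchase probability. Second, let $\Lambda$ be any number for which there are positive $\sigma_c$ and $w_i$ with
$$\sigma_cw_i\le v^c_i(k)\le\Lambda\sigma_cw_i\qquad\text{for all }c,i,k.$$
Thus $\ln\Lambda$ bounds the range of the utilities after a segment effect and a product effect are removed.

**Theorem 3.**

*(a) Let $\vartheta=\min\{m\kappa,\Lambda\}$. If $200\vartheta\le\tau\le n$, then*
$$R_\tau^*\le\Big(1+\frac{200\,\vartheta}{\tau}\Big)R^*.$$

*(b) Let $10\le\kappa_0\le\tau$ and $n\ge2\tau+4$. There is an instance with $n$ products, two segments, two price levels and $\kappa\le\kappa_0$ for which*
$$R_\tau^*\ge\Big(1+\frac{\kappa_0}{400\,\tau}\Big)R^*.$$

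For fixed $m\ge2$, $\kappa\ge10$ and small $\varepsilon$, level $\Theta(\kappa/\varepsilon)$ is therefore necessary and sufficient for relative error $\varepsilon$ uniformly in $n$. If $\Lambda$ is bounded, level $O(1/\varepsilon)$ suffices for any number of segments. In both cases an LP of polynomial size attains any fixed accuracy.

The proof of part (a) estimates each ratio from a random sample of products, conditions on the sampled prices, and rounds the remaining prices independently. The sampling error has order $\tau^{-1/2}$. We compare two exchangeable samples through the quadratic transform, so that only the square of this error enters the bound.

## 4 Conclusions

We have replaced finite convergence of the pricing hierarchy by quantitative bounds at every level. The worst-case ratio is exactly $n/\tau$ for $\tau\le(n+3)/2$, and bounded variation in attraction removes the dependence on $n$.

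Some questions remain. For $(n+3)/2<\tau\le n-2$, we determine the relative gap only up to a constant factor. At $\tau=n-1$, the bounds of Theorem 2(c) differ by a factor $n$. We also do not know whether the dependence on $m$ and $\Lambda$ in Theorem 3(a) is optimal, and we have not optimized the numerical constants.

# Appendix: Proofs

## A Proof of Theorem 1

The lower bound needs four lemmas. The first applies to problem (2) with any data $G^c,D^c\in\mathcal F_1$ such that $G^c\ge0$ and $D^c\ge1$. This class includes limits such as (5).

**Lemma 1.** *We have $R^*_\tau\le V$ if and only if there are $h_c\in\mathcal F_\tau$ such that*
$$\sum_{c\in M}h_c\equiv V,\qquad h_cD^c-G^c\in\mathcal C_{\tau+1}\quad\text{for }c\in M. \tag{6}$$
*Such functions satisfy $0\le h_c\le V$. For fixed $\Omega$ and $m$, the value $R_\tau^*$ is lower semicontinuous in the data.*

**Proof of Lemma 1.** Problem (2) is a feasible finite LP with Lagrangian
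$$V+\sum_cW^c(G^c-h_cD^c)+Z\Big(\sum_ch_c-V\Big).$$
Its dual therefore minimizes $V$ subject to (6). Any larger value of $V$ is obtained by adding a constant to $h_1$. This proves the equivalence.

Functions in $\mathcal C_{\tau+1}$ are nonnegative, so $h_c\ge G^c/D^c\ge0$. Hence also $h_c\le V$. If the data and the values $V$ converge, the functions $h_c$ have a convergent subsequence. The limit satisfies (6), because $\mathcal F_\tau$ and $\mathcal C_{\tau+1}$ are closed. ∎

**Lemma 2.** *Let $m\ge2$ and $1+\operatorname{gap}_m(n,\tau)\le V<\infty$. There are nonnegative functions $h_1,\dots,h_m\in\mathcal F_\tau$ on $[m]^n$ with $\sum_kh_k\equiv V$ such that:*

*(i) $n_{<k}\,h_k\in\mathcal C_{\tau+1}$ on $[m]^n$;*

*(ii) $n_k\,(h_k-1)\in\mathcal C_{\tau+1}$ on $\{k,\dots,m\}^n$;*

*(iii) $h_k\in\mathcal C_{\tau+1}$ on $\{k+1,\dots,m\}^n$, for $k<m$.*

**Proof of Lemma 2.** Each instance in Example 1 satisfies $R^*_\tau\le VR^*$. The value $R^*$ is continuous in the data, and $R^*_\tau$ is lower semicontinuous. Hence the data (5) satisfy $R_\tau^*\le V(1+n/H)$. Lemma 1 gives nonnegative $h_k^H\in\mathcal F_\tau$ that sum to $V(1+n/H)$ and satisfy
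$$h^H_k\,(1+Hn_k+H^2n_{<k})-Hn_k\in\mathcal C_{\tau+1}.$$
Let $H\to\infty$ along a subsequence on which each $h^H_k$ converges, and call the limit $h_k$. Dividing by $H^2$ gives (i). Restricting to $\{k,\dots,m\}^n$ and dividing by $H$ gives (ii). Restricting to $\{k+1,\dots,m\}^n$ gives (iii). ∎

We next consider functions on a cube $\{0,1\}^b$, where $\mathcal F_t$ consists of the multilinear polynomials of degree at most $t$. Write $|y|=\sum_jy_j$. Let $1\le t\le b$ and $f\in\mathcal F_{t-1}$, and let $\bar f(s)$ be the average of $f$ over $\{|y|=s\}$. A monomial of degree $e$ averages to $\binom se/\binom be$. Hence $\bar f$ is a polynomial of degree at most $t-1$.

The polynomials
$$\psi_j(s)=\binom{s-1}{j-1}\binom{b-s}{t-j},\qquad j=1,\dots,t,$$
form a basis of the polynomials of degree at most $t-1$. Indeed, $\psi_j$ vanishes at $1,\dots,j-1$ and is positive at $j$. We define linear functionals $\gamma_j$ by $\bar f=\sum_j\gamma_j(f)\psi_j$.

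**Lemma 3.** *For $f\in\mathcal F_{t-1}$,*
$$f(0)=\sum_{j=1}^t(-1)^{j-1}\binom b{t-j}\gamma_j(f),\qquad \sum_{s=1}^b\bar f(s)=\binom bt\sum_{j=1}^t\gamma_j(f).$$
*For every $j$, we have $\gamma_j(1)=1/\binom{b-1}{t-1}$. If $|y|f\in\mathcal C_t$, then $\gamma_j(f)\ge0$ for every $j$.*

**Proof of Lemma 3.** The first identity follows from $\binom{-1}{j-1}=(-1)^{j-1}$. Counting the $t$-subsets of $[b]$ by their $j$th smallest element gives $\sum_{s=1}^b\psi_j(s)=\binom bt$, which proves the second. Vandermonde's identity gives $\sum_j\psi_j\equiv\binom{b-1}{t-1}$, which determines $\gamma_j(1)$.

An atom that fixes $j$ ones and $t-j$ zeros averages to a positive multiple of $\binom sj\binom{b-s}{t-j}$. So if $|y|f\in\mathcal C_t$, there are $\alpha_j\ge0$ with
$$s\bar f(s)=\sum_{j=0}^t\alpha_j\binom sj\binom{b-s}{t-j},\qquad s=0,\dots,b.$$
Setting $s=0$ gives $\alpha_0=0$. Dividing by $s$ gives $\bar f(s)=\sum_{j\ge1}(\alpha_j/j)\psi_j(s)$ for $s=1,\dots,b$. Both sides have degree less than $b$, so $\gamma_j(f)=\alpha_j/j\ge0$. ∎

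Two integer tuples have the same *order type* if an increasing bijection between their sets of entries maps one tuple to the other.

**Lemma 4.** *Let $1+\operatorname{gap}(n,\tau)\le V<\infty$. There is a function $\eta(k;x)\ge0$ on $\mathbb Z\times\mathbb Z^n$ that depends only on the order type of $(k,x)$ and has the following properties for every finite $Q\subset\mathbb Z$:*

*(i) for $k\in Q$, we have $\eta(k;\cdot)\in\mathcal F_\tau$ and $n_{<k}\,\eta(k;\cdot)\in\mathcal C_{\tau+1}$ on $Q^n$;*

*(ii) $\sum_{k\in Q}\eta(k;x)\le V$ for $x\in Q^n$;*

*(iii) $\eta(k;x)\ge1$ if $k=\min_ix_i$;*

*(iv) $\eta(k;x)=0$ if $k\notin\{x_1,\dots,x_n\}$.*

**Proof of Lemma 4.** We use the theorem of Ramsey (1930). Given $r$, $q$ and a finite number of colors, it states that every coloring of the $r$-subsets of a sufficiently large finite set admits a $q$-subset whose $r$-subsets all have one color.

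Fix $q\ge n+1$, and take the functions of Lemma 2 for a large $m$. Round each value $h_k(x)\in[0,V]$ down to a multiple of $1/q$. For each order type with $r$ distinct entries, an $r$-subset of $[m]$ is the set of entries of exactly one tuple $(k,x)$ of that type. Color the subset by the rounded values of these tuples, listed by type. The number of colors does not depend on $m$.

Apply Ramsey's theorem successively for $r=1,\dots,n+1$. For large enough $m$, we obtain a $q$-subset $Q_q\subseteq[m]$ on which the rounded value is a function $\eta_q$ of the order type alone. There are finitely many order types, so a subsequence of $(\eta_q)$ converges to some $\eta$.

Given a finite $Q$, embed it increasingly in $Q_q$ for each large $q$. The functions $h_k$, pulled back to $Q^n$, converge along the subsequence to $\eta(k;\cdot)$. Properties (i)–(iii) now follow from Lemma 2, since $\mathcal F_\tau$ and $\mathcal C_{\tau+1}$ are closed.

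For (iv), spread the entries of $x$ apart so that arbitrarily many integers $k$ give the same order type of $(k,x)$. By (ii) and nonnegativity, their common value is zero. ∎

**Proof of Theorem 1.** We first prove (3). Let $u^c_j(k)=v^c_j(k)-v^c_j(d_j)\ge0$. For $S\subseteq N$, let $x^S$ agree with $x$ on $S$ and use the highest prices elsewhere. Put $D_S^c(x)=D^c(x^S)$ and $G_S^c(x)=\sum_{i\in S}g_i^c(x_i)$. Then
$$D^c=D^c_S+\sum_{j\notin S}u_j^c,\qquad \sum_c\frac{G_S^c(x)}{D_S^c(x)}\le\Pi(x^S)\le R^*. \tag{7}$$
If $|S|=\tau$, then $G^c_S/D^c_S\in\mathcal C_\tau$, and
$$\frac{G_S^c}{D_S^c}D^c-G_S^c=\sum_{j\notin S}\frac{G^c_S}{D^c_S}\,u^c_j\in\mathcal C_{\tau+1}.$$
Every feasible solution of (2) therefore satisfies
$$\sum_cW^c(G_S^c)\le Z\Big(\sum_c\frac{G_S^c}{D_S^c}\Big)\le R^*.$$
The average of the left side over all sets $S$ of size $\tau$ is $(\tau/n)\sum_cW^c(G^c)$. This proves (3).

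For Remark 1, replace $G^c$ by $G^c+\ell\omega_cD^c$. This adds $\ell$ to both $R^*$ and $R^*_\tau$ and makes every product term nonnegative. Include the remaining constant $\ell\omega_c$ in every $G_S^c$. Since $W^c(1)\ge0$, the same averaging gives $(\tau/n)(R^*_\tau+\ell)\le R^*+\ell$.

We now prove (4). It is trivial for $\tau=n$, so assume $\tau\le n-1$. Let $\delta$ be the right side of (4). Take $\eta$ from Lemma 4 with $V=1+\operatorname{gap}(n,\tau)$, which is finite by (3).

Fix a product $i$ and a bijection $\pi:N\setminus\{i\}\to[n-1]$. For $w\in\{0,1\}$ and $y\in\{0,1\}^{N\setminus\{i\}}$, define
$$x_i=n(1-w),\qquad x_j=(1-2y_j)\,\pi(j)\quad\text{for }j\ne i.$$
Then $n_{<0}(x)=|y|$, and $0$ is an entry of $x$ exactly when $w=1$. By Lemma 4(iv), we have $\eta(0;x)=wf_\pi(y)$ for some function $f_\pi$. This function has three properties.

- By Lemma 4(i), $wf_\pi$ has degree at most $\tau$. Hence $f_\pi\in\mathcal F_{\tau-1}$.
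- By Lemma 4(i), $w|y|f_\pi\in\mathcal C_{\tau+1}$. This function vanishes at $w=0$, so every atom with a positive coefficient in its representation fixes $w=1$. Hence $|y|f_\pi\in\mathcal C_\tau$.
- By Lemma 4(iii), $f_\pi(0)\ge1$.

The average $f$ of $f_\pi$ over all $\pi$ has the same properties. Apply Lemma 3 with $b=n-1$ and $t=\tau$. All $\gamma_j(f)$ are nonnegative, so
$$1\le f(0)\le\max_{j\text{ odd}}\binom{n-1}{\tau-j}\sum_j\gamma_j(f).$$
The second identity of Lemma 3 then gives $\sum_{s=0}^{n-1}\bar f(s)\ge1+\delta$.

Suppose that $w=1$, $\pi$ is uniform, and $y$ is uniform with $|y|=s$. By symmetry, the ordering of $x$ is uniform among the strict orderings in which product $i$ has rank $s+1$. Hence a uniformly random permutation $X$ of $[n]$ satisfies
$$\mathbb E\,\eta(X_i;X)=\frac1n\sum_{s=0}^{n-1}\bar f(s)\ge\frac{1+\delta}n.$$
Summing over $i$ and using Lemma 4(ii) gives $V\ge1+\delta$. This is (4).

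Finally, let $\tau\le(n+3)/2$. For $3\le j\le\tau$ we have $(\tau-j)+(\tau-1)\le n-1$, and so $\binom{n-1}{\tau-j}\le\binom{n-1}{\tau-1}$. Therefore $\delta=(n-\tau)/\tau$, which matches (3). ∎

## B Proof of Theorem 2

The following construction is also used for Theorem 3(b).

**Lemma 5.** *Let $1\le r<t<n$ be integers. Suppose that either $t=\tau+2$, or $t=\tau+1$ and $r=1$. Put*
$$\nu=\frac{(n-t)(t-r)}{nr(t-1)}.$$
*There is a sequence of instances with $n$ products, two segments, two price levels and $\kappa\le1+3t/r$ along which $\liminf R^*_\tau/R^*\ge1+\nu/16$.*

**Proof of Lemma 5.** Let $\epsilon=t/(nr)$. All products have zero cost and prices $1$ and $L>1$. The attraction values at these prices are $(3\epsilon,\,3\epsilon/L^2)$ for the first segment and $(\epsilon/3,\,\epsilon/(3L))$ for the second. Any two positive decreasing values arise from some intercept and some positive price sensitivity. The shares are proportional to $1$ and $3/(n\epsilon)$. Both denominators lie in $[1,1+3t/r]$, which gives the bound on $\kappa$.

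Let $y_j$ indicate the low price, and put $z=\epsilon|y|$. Up to the normalization of the shares, the pairs $(G^c,D^c)$ converge as $L\to\infty$ to $(3z,\,1+3z)$ and $(1,\,1+z/3)$. With $\Phi=(1+3z)(1+z/3)$, the limiting objective is
$$\frac{1+6z+z^2}{\Phi}=\frac32-\frac{(z-1)^2}{2\Phi}\le\frac32 .$$

Define a linear functional $U$ on multilinear polynomials by
$$U\Big(\prod_{j\in S}y_j\Big)=\binom r{|S|}\Big/\binom t{|S|}\quad\text{if }|S|\le r,$$
and by zero if $|S|>r$. On any $t$ coordinates, $U$ is the uniform distribution on vectors with exactly $r$ ones. Hence $U\ge0$ on $\mathcal C_t$.

It follows that $U(f)\ge0$ and $U(zf)\ge0$ for $f\in\mathcal C_{\tau+1}$. If $t=\tau+2$, the second inequality holds because $zf\in\mathcal C_t$. If $r=1$, it holds because $U(y_jf)=f(e_j)/t$, where $e_j$ is the $j$th unit vector. Also,
$$U(z)=1,\qquad U(z^2)=\epsilon^2\Big(\frac{nr}t+\frac{n(n-1)r(r-1)}{t(t-1)}\Big)=1-\nu .$$
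Thus $U(\Phi)=16/3-\nu>0$. The functionals
$$Z(f)=\frac{U(\Phi f)}{U(\Phi)},\qquad W^1(f)=\frac{U((1+z/3)f)}{U(\Phi)},\qquad W^2(f)=\frac{U((1+3z)f)}{U(\Phi)}$$
are feasible for (2) with the limiting data. Their objective value is
$$\frac{8-\nu}{16/3-\nu}\ge\frac32\Big(1+\frac\nu{16}\Big).$$
The claim follows from the lower semicontinuity in Lemma 1 and the continuity of $R^*$. ∎

**Proof of Theorem 2.** We begin with part (b). Apply Lemma 3 with $b=n$ and $t=\tau+2$, and define
$$P^+(f)=\sum_{j\text{ odd}}\binom n{t-j}\gamma_j(f),\qquad P^-(f)=\sum_{j\text{ even}}\binom n{t-j}\gamma_j(f).$$
Then $P^+(f)=f(0)+P^-(f)$, and both $P^+(f)$ and $P^-(f)$ are nonnegative when $|y|f\in\mathcal C_t$. Put $\beta=P^-(1)$. Pascal's rule gives
$$\beta=\frac{\sum_{i=0}^{\tau}\binom{n-1}i}{\binom{n-1}{\tau+1}}\le\sum_{e\ge1}\Big(\frac{\tau+1}{n-\tau-1}\Big)^e=\frac{\tau+1}{n-2\tau-2}. \tag{8}$$
The inequality uses $\binom{n-1}i/\binom{n-1}{i+1}\le(\tau+1)/(n-\tau-1)$ for $i\le\tau$.

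Take the functions $h_k$ from Lemma 2 with $V=1+\operatorname{gap}_m(n,\tau)$. For $k\in[m]$ and $l\in[m-1]$, let $f_{kl}(y)=h_k(x)$, where $x_j=l$ if $y_j=1$ and $x_j=m$ otherwise. Write $\xi_k=h_k(m,\dots,m)=f_{kl}(0)$. There are three cases.

- If $l<k$, Lemma 2(i) gives $|y|f_{kl}\in\mathcal C_t$. Hence $P^-(f_{kl})\ge0$.
- If $l>k$, Lemma 2(iii) gives $f_{kl}\in\mathcal C_{\tau+1}$. Hence $|y|f_{kl}\in\mathcal C_t$ and $P^-(f_{kl})\ge0$.
- If $l=k$, Lemma 2(ii) gives $P^+(f_{kk}-1)\ge0$. Hence $\xi_k+P^-(f_{kk})\ge1+\beta$.

Lemma 2(ii) also gives $\xi_m\ge1$. Since $\sum_kh_k\equiv V$, we obtain
$$V\big(1+(m-1)\beta\big)=\sum_{k=1}^m\Big(\xi_k+\sum_{l=1}^{m-1}P^-(f_{kl})\Big)\ge1+(m-1)(1+\beta).$$
Thus $V-1\ge\big(\frac1{m-1}+\beta\big)^{-1}$. Together with (8), this proves (b).

We next prove (a). The function $R^*D^c-G^c$ is nonnegative and lies in $\mathcal F_1$, so it lies in $\mathcal C_1$. Hence $W^c(G^c)\le R^*$ for each $c$, and $R_\tau^*\le mR^*$. With (3), this gives the upper bound.

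For the lower bound, first let $n\ge3\tau+3$. Then $\frac{\tau+1}{n-2\tau-2}\le\frac{6\tau}{n-\tau}$, so part (b) gives the claim with constant $1/7$. Otherwise $n\le3\tau+2\le5\tau$. Apply Lemma 5 with $t=\tau+1$ and $r=1$, splitting a segment into identical copies if $m>2$. Since $n-\tau\ge2$,
$$\operatorname{gap}_m(n,\tau)\ge\frac{n-\tau-1}{16n}\ge\frac{n-\tau}{160\,\tau}.$$

Finally, we prove (c). The lower bound follows from (4), since $\sum_{j\text{ odd}}\binom{n-1}j=2^{n-2}$.

For the upper bound, take an optimal solution at level $n-1$. Each $W^c$ is then a nonnegative measure on $\Omega$. Hence $\mu^c(f):=W^c(fD^c)$ is a probability measure that agrees with $Z$ on $\mathcal F_{n-1}$. By (7),
$$\frac{g_i^c}{D^c}=\int_0^\infty g_i^c\,e^{-sD^c_{\{i\}}}\prod_{j\ne i}e^{-su_j^c}\,ds .$$
Replace each factor $e^{-su_j^c}$ by $e^{-su_j^c}-\frac12$. This changes the function by an element of $\mathcal F_{n-1}$, on which $\mu^c$ and $\mu^1$ agree. The new function has absolute value at most $2^{1-n}g_i^c/D^c_{\{i\}}$, and this bound depends only on $x_i$. Therefore
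$$W^c(g_i^c)=\mu^c\Big(\frac{g_i^c}{D^c}\Big)\le\mu^1\Big(\frac{g_i^c}{D^c}\Big)+2^{2-n}Z\Big(\frac{g_i^c}{D^c_{\{i\}}}\Big).$$
Summing over $c$ and $i$ and using (7) gives
$$R^*_{n-1}\le\mu^1(\Pi)+n2^{2-n}R^*\le(1+n2^{2-n})R^*.\qquad∎$$

## C Proof of Theorem 3

In this section we divide $D^c$, $G^c$, $g^c_j$ and $u_j^c$ by $\underline D^c:=\min_xD^c(x)$. This changes neither $\Pi$ nor $R^*_\tau$, since $W^c$ can be rescaled. After the division, $D^c=1+\sum_ju_j^c$.

**Lemma 6.** *Let $q$ be a positive probability vector on $N$, and put $B_c=\max_{j,k}g_j^c(k)/q_j$. Suppose that $K\ge1$ satisfies*
$$u_j^c(k)\le Kq_j\quad\text{for all }c,j,k,\qquad\qquad\sum_cB_c\le KR^*.$$
*If $100K\le\tau\le n$, then $R^*_\tau\le(1+100K/\tau)R^*$.*

**Proof of Lemma 6.** Let $s=\lfloor\tau/3\rfloor$ and $\theta=K/s$. Then $\theta\le4K/\tau\le1/25$. Let $J=\{j:q_j>1/s\}$, so that $|J|\le s$. Fix an optimal solution of (2).

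Draw $j_1,\dots,j_{2s}$ independently from $q$. The set $J\cup\{j_1,\dots,j_{2s}\}$ has at most $\tau$ elements. Draw the positions of its products from the local distribution. The pairs $(j_l,x_{j_l})$ are then exchangeable. For a segment $c$, whose index we suppress, put
$$A_l=\frac{g_{j_l}(x_{j_l})}{q_{j_l}}\in[0,B_c],\qquad Y_l=1+\frac{u_{j_l}(x_{j_l})}{q_{j_l}}\in[1,1+K].$$
Let $A,Y$ be the averages over $l\le s$, and let $A',Y'$ be the averages over $s<l\le2s$. Define $F_c=\mathbb E[A/Y]=\mathbb E[A'/Y']$ and $F=\sum_cF_c$.

*Step 1: Bounding the LP value by $F$.* Fix $x\in\Omega$. Let $\mathbb E_q$ denote expectation over $j_1,\dots,j_{s+1}$ only, and put $h(x)=\mathbb E_q[A/Y]$. Then $h\in\mathcal F_s$ and $Z(h)=F_c$. Also $\mathbb E_qY_l=D(x)$ and $\mathbb E_qA_l=G(x)$. With $T=\sum_{l\le s+1}Y_l$, symmetry among the $s+1$ indices gives
$$hD=\mathbb E_q\Big[\frac{Y_{s+1}\sum_{l\le s}A_l}{T-Y_{s+1}}\Big]=\mathbb E_q\Big[\frac1{s+1}\sum_{l\le s+1}A_l\sum_{r\ne l}\frac{Y_r}{T-Y_r}\Big].$$
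Since $Y_r\ge1$, $Y_l-1\le K$ and $T-Y_l\ge s$,
$$\sum_{r\ne l}\frac{Y_r}{T-Y_r}\ge\frac{T-Y_l}{T-1}\ge\frac1{1+\theta}.$$
Thus $(1+\theta)hD-G$ is an average of nonnegative functions of at most $s+1$ coordinates, and it belongs to $\mathcal C_{\tau+1}$. Applying $W^c$ and summing over $c$ gives
$$R_\tau^*\le(1+\theta)F. \tag{9}$$

*Step 2: Rounding.* Let $\mathcal G$ be generated by $x_J$ and the first $s$ sampled pairs. Let $\lambda_j$ be the conditional law of $x_j$ given the observed positions, computed from the local distribution on $J\cup\{j_1,\dots,j_s,j\}$. The local distributions are consistent, so
$$\bar A:=\mathbb E[A'\mid\mathcal G]=\sum_j\mathbb E_{\lambda_j}g_j,\qquad \bar Y:=\mathbb E[Y'\mid\mathcal G]=1+\sum_j\mathbb E_{\lambda_j}u_j .$$
Given $\mathcal G$, draw $\hat x_j\sim\lambda_j$ independently for all $j\in N$. The same vector $\hat x$ serves all segments.

If $i\in J$, then $\hat x_i$ is determined by $\mathcal G$. If $i\notin J$, then $u_i\le\theta$. In both cases,
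$$\mathbb E[D(\hat x)\mid\mathcal G,\hat x_i]\le\bar Y+\theta\le(1+\theta)\bar Y.$$
Apply Jensen's inequality to $g_i(\hat x_i)/D(\hat x)$ conditionally on $\mathcal G$ and $\hat x_i$. Summing over $i$ and $c$ gives
$$\sum_c\mathbb E[\bar A/\bar Y]\le(1+\theta)\,\mathbb E\,\Pi(\hat x)\le(1+\theta)R^*. \tag{10}$$

*Step 3: Comparing the two samples.* Put $\rho=\sqrt A/Y$ and $\rho'=\sqrt{A'}/Y'$. The variable $\rho$ is $\mathcal G$-measurable. The arithmetic–geometric mean inequality and concavity of the square root give
$$\frac{\bar A}{\bar Y}\ge2\rho\sqrt{\bar A}-\rho^2\bar Y\ge\mathbb E\big[2\rho\sqrt{A'}-\rho^2Y'\mid\mathcal G\big]=\mathbb E\Big[\frac{A'}{Y'}-Y'(\rho-\rho')^2\Bigm|\mathcal G\Big].$$
Hence
$$F_c-\mathbb E[\bar A/\bar Y]\le\mathbb E\big[\max\{Y,Y'\}(\rho-\rho')^2\big]. \tag{11}$$

Let $\Sigma=Y+Y'$ and $\Delta=Y-Y'$. With the convention $0/0=0$, we claim that
$$\max\{Y,Y'\}(\rho-\rho')^2\le2\,\frac{(A-A')^2}{A+A'}+4\,\frac{A+A'}{\Sigma}\cdot\frac{8\Delta^2+2\Delta^4}{\Sigma^2}. \tag{12}$$
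Both sides are symmetric in the two samples, so assume $Y\ge Y'$. We have $\rho-\rho'=(\sqrt A-\sqrt{A'})/Y-\sqrt{A'}\,\Delta/(YY')$. Since $Y\ge1$,
$$Y(\rho-\rho')^2\le2(\sqrt A-\sqrt{A'})^2+2\,\frac{A'}Y\Big(\frac\Delta{Y'}\Big)^2 .$$
Here $(\sqrt A-\sqrt{A'})^2\le(A-A')^2/(A+A')$ and $A'/Y\le2(A+A')/\Sigma$. Also $\Sigma/Y'=2+\Delta/Y'\le2+\Delta$, so $(\Delta/Y')^2\le(8\Delta^2+2\Delta^4)/\Sigma^2$. This proves (12).

Now swap the sampled pairs $l$ and $s+l$ with probability $1/2$, independently for each $l\le s$. This preserves the law of the sample and leaves $A+A'$ and $\Sigma$ unchanged. Let $\mathbb E_\pm$ average over the swaps. The differences $A-A'$ and $\Delta$ become sums with independent random signs, so
$$\mathbb E_\pm(A-A')^2=\frac1{s^2}\sum_{l\le s}(A_l-A_{s+l})^2\le\frac{B_c}s(A+A'),$$
$$\mathbb E_\pm\Delta^2=\frac1{s^2}\sum_{l\le s}(Y_l-Y_{s+l})^2\le\theta(\Sigma-2)\le\frac{\theta\Sigma^2}8,$$
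$$\mathbb E_\pm\Delta^4\le3(\mathbb E_\pm\Delta^2)^2\le3\theta^2\Sigma^2 .$$
Moreover, $\mathbb E[(A+A')/\Sigma]\le\mathbb E[A/Y+A'/Y']=2F_c$. Substituting in (11) and (12) gives
$$F_c-\mathbb E[\bar A/\bar Y]\le\frac{2B_c}s+(8\theta+48\theta^2)F_c .$$

Sum over $c$, and use (10) and $\sum_cB_c\le KR^*$. Since $1-8\theta-48\theta^2=(1-12\theta)(1+4\theta)$, we obtain
$$(1-12\theta)(1+4\theta)F\le(1+3\theta)R^*.$$
By (9) and $\theta\le\min\{1/25,\,4K/\tau\}$,
$$R_\tau^*\le\frac{1+\theta}{1-12\theta}R^*\le(1+25\theta)R^*\le\Big(1+\frac{100K}\tau\Big)R^*.\qquad∎$$

**Proof of Theorem 3.** For part (a), it suffices to verify the hypotheses of Lemma 6 once with $K=2m\kappa$ and once with $K=2\Lambda$.

For the first choice, let $\bar u_j^c=\max_ku_j^c(k)$ and $\phi_j=\max_k\sum_cg_j^c(k)$. We have $\sum_j\bar u_j^c\le\kappa-1$ for each $c$. Evaluating $\Pi$ at the positions that attain the $\phi_j$ gives $\sum_j\phi_j\le\kappa R^*$. The numbers
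$$\frac{\sum_c\bar u_j^c}{2m\kappa}+\frac{\phi_j}{2\kappa R^*},\qquad j\in N,$$
therefore sum to less than one. Choose a positive probability vector $q$ that dominates them. Then $u_j^c\le2m\kappa q_j$ and $B_c\le2\kappa R^*$ for every $c$, as required.

For the second choice, let $r_j=p_{jd_j}-\chi_j$. These numbers are nonnegative, and they are not all zero because $R^*>0$. Put
$$q_j=\frac{w_j}{2\sum_iw_i}+\frac{r_jw_j}{2\sum_ir_iw_i}.$$
Since $\underline D^c\ge\sigma_c\sum_iw_i$, we have $u_j^c\le\Lambda\sigma_cw_j/\underline D^c\le2\Lambda q_j$. Also $g_j^c\le\Lambda\omega_c\sigma_cr_jw_j/\underline D^c$. Hence
$$\sum_cB_c\le2\Lambda\sum_c\frac{\omega_c\sum_ir_i\sigma_cw_i}{\underline D^c}\le2\Lambda\,\Pi(d_1,\dots,d_n)\le2\Lambda R^*.$$
This proves (a).

For part (b), apply Lemma 5 with $t=\tau+2$ and $r=\lceil4t/\kappa_0\rceil$. The assumptions give $r\le5t/\kappa_0\le t/2$, $t\le n/2$ and $t\le6\tau/5$. The instances satisfy $\kappa\le1+3\kappa_0/4\le\kappa_0$. Moreover,
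$$\frac\nu{16}\ge\frac1{64r}\ge\frac{\kappa_0}{320\,t}\ge\frac{\kappa_0}{384\,\tau}>\frac{\kappa_0}{400\,\tau}.$$
An instance sufficiently far along the sequence therefore has the stated gap. ∎
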